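\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\OBDD}{\textsf{OBDD}}
\newcommand{\uOBDD}{\textsf{uOBDD}}
\newcommand{\nOBDD}{\textsf{nOBDD}}
\newcommand{\FBDD}{\textsf{FBDD}}
\newcommand{\uFBDD}{\textsf{uFBDD}}
\newcommand{\nFBDD}{\textsf{nFBDD}}
\newcommand{\SDD}{\textsf{SDD}}
\newcommand{\SDNNF}{\textsf{SDNNF}}
\newcommand{\dSDNNF}{\textsf{d-SDNNF}}
\newcommand{\DNNF}{\textsf{DNNF}}
\newcommand{\dDNNF}{\textsf{d-DNNF}}
\newcommand{\decDNNF}{\textsf{dec-DNNF}}
\newcommand{\AND}{\textsf{AND}}
\newcommand{\OR}{\textsf{OR}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sub}{\operatorname{sub}}
\newcommand{\Sys}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
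\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{The Succinctness of DNNF Languages on\\ Single Pseudo-Boolean Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many SAT encodings of a pseudo-Boolean (PB) constraint start by compiling it into {\OBDD}, into {\DNNF}, or into a language in between. Some constraints are known to be exponentially hard for all these languages, but this does not tell whether the choice of language matters for the other constraints. We determine all polynomial succinctness relations between twelve standard languages on single PB-constraints with arbitrary integer weights. The languages fall into exactly seven classes. Nondeterminism saves at most a polynomial when the variable order or the vtree is fixed, and decision-{\DNNF}s are only polynomially smaller than free BDDs. In contrast, there are constraints on $n$ variables with free BDDs of size $O(n^2)$ whose {\OBDD}s and structured {\DNNF}s have size $2^{\Omega(n)}$. There are also constraints with deterministic {\DNNF}s of polynomial size whose decision-{\DNNF}s have size $2^{\Omega(\sqrt n)}$. Two quasi-polynomial separations complete the map.
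\end{abstract}

\section{Introduction}
\label{section:introduction}

A pseudo-Boolean constraint (PB-constraint) is an inequality $\sum_{i=1}^n w_ix_i \geq \theta$ with integer coefficients over $0/1$ variables. A common way to hand it to a SAT solver is to compile it first and to translate the compiled form into clauses. The usual target is the ordered binary decision diagram ({\OBDD})~\cite{EenS06,Abio12}. Any circuit in decomposable negation normal form ({\DNNF}) would do as well, since it yields a propagation complete encoding with polynomial overhead~\cite{KuceraS22}.

Knowledge compilation offers many languages between these two~\cite{DarwicheM02,Amarilli20}. One may let the variable order depend on the values read ({\FBDD}), replace the order by a tree ({\SDD}, {\SDNNF}), add decomposable conjunctions as search-based compilers do ({\decDNNF}~\cite{HuangD07}), or allow more general disjunctions ({\uFBDD}, {\nFBDD}, {\dDNNF}). On arbitrary Boolean functions each of these steps can save a superpolynomial factor.

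For PB-constraints, the known results concern the worst case. Some constraints require {\OBDD}s of size $2^{\Omega(\sqrt n)}$~\cite{Hosaka97,Abio12}, and de Colnet~\cite{deColnet20} proved the same bound for {\DNNF}s. His motivation was that {\DNNF}, being the more succinct language, looks like a remedy when {\OBDD}s explode. His theorem shows that the remedy can fail, and leaves open whether it ever succeeds. The usual separating functions are not PB-constraints, and we are not aware of a published superpolynomial separation between any two of these languages on a single PB-constraint.

We settle the question for the twelve languages of Figure~\ref{figure:map}. Write $L \to L'$ when every PB-constraint on $n$ variables that has a representation of size $s$ in $L$ has one of size polynomial in $n$ and $s$ in $L'$. Weights are arbitrary integers, and representations use no auxiliary variables.

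\begin{theorem}\label{theorem:map}
On single PB-constraints, $\nOBDD \to \OBDD$, $\SDNNF \to \SDD$ and $\decDNNF \to \FBDD$. Moreover, for each row of the following table, there is a class of PB-constraints, with unbounded number $n$ of variables, that has the stated sizes.
\begin{center}\upshape
\begin{tabular}{clll}
 & polynomial size in & \multicolumn{2}{l}{lower bound on the size}\\ \hline
(i) & \FBDD & $2^{\Omega(n)}$ & in \SDNNF\\
(ii) & \uFBDD & $2^{\Omega(\sqrt n)}$ & in \decDNNF\\
(iii) & \SDD & $n^{\Omega(\log n)}$ & in \nFBDD\\
(iv) & \nFBDD & $n^{\Omega(\log n/\log\log n)}$ & in \dDNNF
\end{tabular}
\end{center}
Consequently, for languages $L$ and $L'$ of Figure~\ref{figure:map}, $L \to L'$ holds if and only if they are in the same box or a directed path leads from $L$ to $L'$.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={draw,rounded corners,align=center,font=\small},>=stealth]
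\node (O) at (0,0) {\OBDD\\ \uOBDD\\ \nOBDD};
\node (S) at (4,0.8) {\SDD, \dSDNNF, \SDNNF};
\node (F) at (2.7,-0.8) {\FBDD\\ \decDNNF};
\node (U) at (5.3,-0.8) {\uFBDD};
\node (dD) at (7.9,0.8) {\dDNNF};
\node (N) at (7.9,-0.8) {\nFBDD};
\node (D) at (10.1,0) {\DNNF};
\draw[->] (O) -- (S); \draw[->] (O) -- (F); \draw[->] (F) -- (U);
\draw[->] (U) -- (dD); \draw[->] (U) -- (N); \draw[->] (S) -- (dD);
\draw[->] (dD) -- (D); \draw[->] (N) -- (D);
\end{tikzpicture}
\caption{The seven classes on single PB-constraints. Each arrow points to a strictly more succinct class.}
\label{figure:map}
\end{figure}

So replacing {\OBDD} by {\DNNF} can turn an exponential compilation into a polynomial one, and for two different reasons. By~(i), it can be essential to use several variable orders. By~(ii), it can be essential to choose between them by something other than branching on variables. In particular, every compiler that outputs {\decDNNF}s needs exponential time on some single PB-constraints that have small {\dDNNF}s.

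The bound in~(i) is optimal up to the constant in the exponent. So is the bound in~(iii), because a {\DNNF} of size $s$ has an equivalent {\nFBDD} of size $s^{O(\log s)}$~\cite{BeameL15}. We do not know whether $\sqrt n$ is optimal in~(ii), nor whether the gap in~(iv) can be made exponential. Our weights have polynomially many bits. They cannot have polynomial magnitude, since such weights always give small {\OBDD}s.

Like the constraints of \cite{Hosaka97,Abio12,deColnet20}, ours pack a system of equations into one inequality. The lower bounds of the table all rest on de Colnet's observation that one may restrict attention to the models that meet the threshold exactly~\cite[Lemma~1]{deColnet20}. The new difficulty is on the side of upper bounds. The inequality also has models that violate the system, so we design systems in which \emph{every prefix} is easy. A second difficulty is that equations normally express a case distinction through selector variables, and a decision diagram simply reads these first. For~(ii) we hide the selector behind masks that are expensive to read, and for~(iv) we do without a selector. The tree used for~(iii) follows the idea of Razgon's separation for general functions~\cite{Razgon16}. The lower bound in~(iv) uses disjoint rectangle covers, as does the separation of {\dDNNF} from {\DNNF} on general functions~\cite{Sauerhoff03,Bova16}.

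\section{Preliminaries}
\label{section:preliminaries}

\paragraph{\textbf{\textup{Conventions of notation.}}}
Throughout, $X$ is a set of $n$ Boolean variables, $[k] \coloneqq \{1,\dots,k\}$, and assignments are written in bold. For $Y \subseteq X$ we put $\overline Y \coloneqq X \setminus Y$. The \emph{hybrid} $(\bx|_Y,\by|_{\overline Y})$ agrees with $\bx$ on $Y$ and with $\by$ elsewhere. An assignment $\bu$ to $Y$ turns a function $f$ over $X$ into a \emph{subfunction} $f|\bu$ over $\overline Y$. The number of distinct subfunctions obtained in this way is $\sub(f,Y)$. Functions are compared pointwise. A \emph{term} is a possibly empty conjunction of literals.

\paragraph{\textbf{\textup{Pseudo-Boolean constraints.}}}
We identify the constraint $w(\bx) \geq \theta$, where $w(\bx) \coloneqq \sum_i w_ix_i$, with the Boolean function it defines, and we only consider satisfiable constraints. A \emph{threshold model} is an assignment with $w(\bx)=\theta$. Weights may be negative. Substituting $1-x_i$ for $x_i$ changes the sign of $w_i$ and no circuit size, so all results also hold for nonnegative weights. A subfunction of a PB-constraint is a PB-constraint. For fixed $Y$ the subfunctions are totally ordered, since $w(\bu) \leq w(\bu')$ implies $f|\bu \leq f|\bu'$.

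\paragraph{\textbf{\textup{Decomposable NNF and its sublanguages.}}}
A {\DNNF} is a circuit with literals as inputs and with binary {\AND} and {\OR} gates, in which the two inputs of each {\AND} gate have no variable in common. Its \emph{size} is its number of gates, literals included. The set of variables below a gate $g$ is $\var(g)$. The circuit is \emph{complete} if the two inputs of each {\OR} gate have the same variables and the output has all variables. A \emph{vtree} is a full binary tree whose leaves are the variables. We identify each of its nodes with the set of variables below it. A complete {\DNNF} is
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item \emph{deterministic} if the inputs of each {\OR} gate have no common model;
\item a \emph{decision} circuit if each {\OR} gate has the form $(x \wedge g) \vee (\neg x \wedge h)$ or $x \vee \neg x$;
\item \emph{linear} if each {\AND} gate has a literal as one of its inputs;
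\item \emph{structured} if there is a vtree in which, for each {\AND} gate, the variable sets of the two inputs are siblings.
\end{itemize}
These properties define eleven languages.
\begin{center}
\begin{tabular}{l|lll}
 & any {\OR} gates & deterministic & decision\\ \hline
any {\AND} gates & \DNNF & \dDNNF & \decDNNF\\
linear & \nFBDD & \uFBDD & \FBDD\\
structured & \SDNNF & \dSDNNF & \\
linear and structured & \nOBDD & \uOBDD & \OBDD
\end{tabular}
\end{center}
The usual definitions do not ask for completeness, and describe the linear languages as (nondeterministic, unambiguous) decision diagrams. Both differences change sizes only polynomially, see~\cite{Amarilli20,Wegener00}. We therefore assume completeness and use circuits and diagrams interchangeably. If $\sub(f,Y) \leq r$ for every prefix $Y$ of some variable order, then $f$ has an {\OBDD} of \emph{width} $r$ and size $O(nr)$.

The twelfth language is {\SDD}~\cite{Darwiche11}. An {\SDD} for a leaf of a vtree is a literal or a constant. An {\SDD} for a node with children $Y_1$ and $Y_2$ is a disjunction $\bigvee_i (g_i \wedge h_i)$, where the $g_i$ are {\SDD}s for $Y_1$ whose sets of models partition the assignments to $Y_1$, and the $h_i$ are {\SDD}s for $Y_2$. Subcircuits are shared, and compression is not required. Up to polynomial overhead, every {\OBDD} is an {\SDD} and every {\SDD} is a {\dSDNNF}.

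\paragraph{\textbf{\textup{Certificates.}}}
A \emph{certificate} of a {\DNNF} is obtained by starting at the output and keeping both inputs of each {\AND} gate and one input of each {\OR} gate. It is a tree with one literal for each variable, so it describes a model. Every model has a certificate, and only one if the circuit is deterministic. We use three immediate facts.
\begin{enumerate}[label=(C\arabic*),topsep=2pt,itemsep=0pt]
\item Suppose that certificates of $\bx$ and $\by$ contain the same gate $g$, and let $Y=\var(g)$. Grafting the subtree of the first below $g$ into the second gives a certificate of $(\bx|_Y,\by|_{\overline Y})$.
\item In a structured circuit, every certificate contains, for each node $Y$ of the vtree, a gate with variable set $Y$.
\item In a linear circuit, every certificate contains gates whose variable sets decrease from $X$ to a singleton, one variable at a time.
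\end{enumerate}

\paragraph{\textbf{\textup{Expanders.}}}
For a set $U$ of vertices of a graph, $\partial U$ is the set of edges with exactly one end in $U$. There are constants $d \geq 3$ and $\gamma \in (0,1]$ and, for infinitely many $k$, a $d$-regular bipartite graph $H_k=(V,E)$ on $k$ vertices such that
\begin{equation}\label{equation:expansion}
|\partial U| \geq \gamma |E| \quad\text{whenever}\quad k/3 \leq |U| \leq 2k/3,
\end{equation}
see~\cite{Hoory06}. By K\H{o}nig's theorem, $E$ is a disjoint union of perfect matchings $M_1,\dots,M_d$.

\section{Languages that Coincide on PB-Constraints}
\label{section:collapses}

We begin with the three translations of Theorem~\ref{theorem:map}. The first two come from the total order on subfunctions, which also underlies the interval method for {\OBDD}s in~\cite{Abio12}.

\begin{lemma}\label{lemma:staircase}
Let a PB-constraint $f$ have an {\SDNNF} of size $s$, and let $Y$ be a node of its vtree. Then $\sub(f,Y)$ and $\sub(f,\overline Y)$ are at most $s+1$.
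\end{lemma}
\begin{proof}
Let $Z$ be $Y$ or $\overline Y$. Let $f|\bu_1 < \dots < f|\bu_r$ be the nonzero subfunctions obtained by assigning $Z$. Choose a model $\bv_j$ of $f|\bu_j$ that, when $j>1$, is not a model of $f|\bu_{j-1}$. By (C2), the model $(\bu_j,\bv_j)$ has a certificate with a gate $g_j$ such that $\var(g_j)=Y$. If $g_i=g_j$ for some $i<j$, then $(\bu_i,\bv_j)$ is a model by (C1), contrary to the choice of $\bv_j$. So $r \leq s$.
\end{proof}

\begin{lemma}\label{lemma:sdd}
Let $f$ be a PB-constraint. If $\sub(f,Y) \leq r$ for all nodes $Y$ of some vtree, then $f$ has an {\SDD} of size $O(nr^3)$.
\end{lemma}
\begin{proof}
For an assignment $\bu$ to a node $Y$, let $c_Y(\bu) \in [r]$ be the rank of $f|\bu$ in the total order of subfunctions. We build an {\SDD} for the condition $c_Y \in I$, for every node $Y$ and every interval $I$. At a leaf this is a literal or a constant.

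Let $Y$ have children $Y_1$ and $Y_2$. For assignments $\bu,\bu'$ to $Y_1$ and $\bv,\bv'$ to $Y_2$, the inequalities $f|\bu \leq f|\bu'$ and $f|\bv \leq f|\bv'$ give
\[
f|(\bu,\bv) \leq f|(\bu',\bv) \leq f|(\bu',\bv').
\]
So $c_Y$ is a function of $c_{Y_1}$ and $c_{Y_2}$, nondecreasing in both. Hence there are intervals $I_i$, possibly empty, such that
\[
(c_Y \in I) \;\equiv\; \bigvee_i \big( (c_{Y_1}=i) \wedge (c_{Y_2} \in I_i) \big).
\]
The conditions $c_{Y_1}=i$ partition the assignments to $Y_1$, so this is an {\SDD}. There are $O(nr^2)$ pairs $(Y,I)$, and each adds $O(r)$ gates. At the root, $f$ is the condition that $c_X$ takes its largest value.
\end{proof}

The third translation uses a classical property of threshold functions~\cite{Muroga71}: two models never have the same vector sum as two non-models.

\begin{lemma}\label{lemma:decision}
A PB-constraint with a {\decDNNF} of size $s$ has an {\FBDD} of size $O(ns)$.
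\end{lemma}
\begin{proof}
Make the weights nonnegative, so that the constraint $f$ is monotone. Let $g=g_1 \wedge g_2$ be a gate with no literal input. Take a certificate containing $g$, and let $\mathbf{a}$ be the assignment it gives to the variables outside $\var(g)$. Consider the path from the output to $g$ in this certificate. At each {\AND} gate above $g$, the input off the path is satisfied by $\mathbf{a}$. Each {\OR} gate on the path decides on a variable outside $\var(g)$, because $g$ has no literal input, so its input off the path is falsified by $\mathbf{a}$. Therefore $g$ computes $f|\mathbf{a}$. In particular $g$ is a PB-constraint, and $g_1$ and $g_2$ are monotone.

We claim that $g_1$ or $g_2$ is equivalent to a term. Otherwise $g_1$ has distinct minimal models $\bu,\bu'$, and $g_2$ has distinct minimal models $\bv,\bv'$. With $\wedge$ and $\vee$ taken coordinatewise, neither $(\bu \wedge \bu', \bv \vee \bv')$ nor $(\bu \vee \bu', \bv \wedge \bv')$ is a model of $g$. Yet their total weight equals that of the models $(\bu,\bv)$ and $(\bu',\bv')$, which is impossible.

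Say that $g_1$ is a term. Replace $g$ by a chain that reads the variables of $g_1$ one after the other, checks the term, and ends in $g_2$. The chain consists of $O(n)$ decision gates and {\AND} gates with a literal input. Doing this for all such $g$ makes the circuit linear.
\end{proof}

\section{Reduction to Systems of Equations}
\label{section:systems}

All our separating constraints are built in the same way.

\begin{definition}\label{definition:system}
A \emph{system} $\Sys$ is a sequence of equations $\lambda_1=0,\dots,\lambda_m=0$, where each $\lambda_j$ is an affine function of $X$ with integer coefficients. Let $B$ be the least integer that exceeds, for every $j$, the sum of the absolute values of the coefficients of $\lambda_j$, constant included. The PB-constraint $f_\Sys$ is
\[
\sum_{j=1}^m B^{m-j}\lambda_j(\bx) \geq 0 .
\]
For $0 \leq j \leq m$, the \emph{prefix} $S_j$ is the conjunction of the first $j$ equations.
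\end{definition}

\noindent An equation written $a=b$ stands for $a-b=0$. Since $|\lambda_j(\bx)| \leq B-1$, the sum above has the sign of its first nonzero summand. Therefore
\begin{equation}\label{equation:lexicographic}
f_\Sys \;\equiv\; S_m \vee \bigvee_{j=1}^m \big( S_{j-1} \wedge (\lambda_j>0) \big),
\end{equation}
the disjuncts are pairwise disjoint, and the threshold models of $f_\Sys$ are the \emph{solutions} of $\Sys$. In all our systems, $m$ and $B$ are polynomial in $n$.

\begin{example}\label{example:system}
Let $\Sys$ consist of $x_1+x_2+x_3=2$ and $x_1+x_4=1$. Then $B=6$, and $f_\Sys$ is $7x_1+6x_2+6x_3+x_4 \geq 13$. Its threshold models are $(1,1,0,0)$, $(1,0,1,0)$ and $(0,1,1,1)$.
\end{example}

The tool for lower bounds is the argument of \cite[Lemma~1]{deColnet20}, stated here for certificates.

\begin{lemma}\label{lemma:swap}
Consider a {\DNNF} for $f_\Sys$. If two solutions $\bx$ and $\by$ have certificates containing a gate $g$, and $Y=\var(g)$, then $(\bx|_Y,\by|_{\overline Y})$ is a solution.
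\end{lemma}
\begin{proof}
By (C1), both $(\bx|_Y,\by|_{\overline Y})$ and $(\by|_Y,\bx|_{\overline Y})$ have weight at least the threshold $\theta$. Their weights add up to $w(\bx)+w(\by)=2\theta$, so both equal $\theta$.
\end{proof}

For upper bounds we have two tools. The first applies when disjunctions are available.

\begin{lemma}\label{lemma:prefix}
Suppose that every prefix $S_j$ is a disjunction of at most $t$ {\OBDD}s of width at most $r$, each with its own variable order. Then $f_\Sys$ has an {\nFBDD} of size $O(mtnrB)$. If the {\OBDD}s of each disjunction have pairwise disjoint sets of models, then this {\nFBDD} is a {\uFBDD}.
\end{lemma}
\begin{proof}
An {\OBDD} can also check $\lambda_j>0$ by remembering the partial sum of $\lambda_j$, whatever its order. This multiplies its width by at most $2B$. Apply this to the {\OBDD}s for $S_{j-1}$ and use~\eqref{equation:lexicographic}.
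\end{proof}

The second counts subfunctions. Given $Y \subseteq X$, call an equation \emph{closed} if all its variables are in $Y$, and \emph{split} if it has variables in both $Y$ and $\overline Y$.

\begin{lemma}\label{lemma:split}
Let $\bu$ be an assignment to $Y$. The subfunction $f_\Sys|\bu$ is determined by
\begin{enumerate}[label=\textup{(\alph*)},topsep=2pt,itemsep=0pt]
\item the index $j$ of the first closed equation violated by $\bu$ and the sign of $\lambda_j(\bu)$, with $j=m+1$ if there is no such equation;
\item the contributions of $\bu$ to the split equations of index less than $j$.
\end{enumerate}
In particular, if $c$ equations are split, then $\sub(f_\Sys,Y) \leq (2m+1)(2B)^c$.
\end{lemma}
\begin{proof}
Together with an assignment to $\overline Y$, these data give the values of $\lambda_1,\dots,\lambda_{j-1}$ and, if $j \leq m$, the nonzero sign of $\lambda_j$. By~\eqref{equation:lexicographic}, they give the value of $f_\Sys$.
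\end{proof}

\section{Exponential Separations}
\label{section:exponential}

\paragraph{\textbf{\textup{A visible selector.}}}
For row (i), a selector activates one of the matchings of the expander $H_k$. Take variables $z_1,\dots,z_d$, a variable $x_v$ for each vertex, and two variables $p_e,q_e$ for each edge, so that $n=\Theta(k)$. The system $\Sys_1$ has the following equations, in this order:
\begin{align}
z_1+\dots+z_d &= 1, \label{equation:select}\\
p_e+q_e &= z_i && (i \in [d],\ e \in M_i), \label{equation:gate}\\
\textstyle\sum_{e \ni v} p_e &= x_v && (v \in V). \label{equation:vertex}
\end{align}
A solution is given by an index $i$ and a set $F \subseteq M_i$. In it, $z_i=1$, the $p_e$ indicate the edges of $F$, and the $x_v$ indicate their ends.

\begin{lemma}\label{lemma:first}
The constraint $f_{\Sys_1}$ has an {\FBDD} of size $O(n^2)$, and its {\SDNNF}s have size $2^{\Omega(n)}$.
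\end{lemma}
\begin{proof}
The {\FBDD} first reads $z_1,\dots,z_d$. If \eqref{equation:select} is violated, the value is known. Otherwise let $z_i=1$. We continue with an {\OBDD} that reads the blocks $\{p_e,q_e\}$ for $e \notin M_i$, and then the blocks $\{p_e,q_e,x_u,x_v\}$ for $e=uv \in M_i$.

Apply Lemma~\ref{lemma:split} at the end of a block. The contributions to split equations~\eqref{equation:gate} depend only on $i$. The split equations~\eqref{equation:vertex} matter only if no closed equation~\eqref{equation:gate} is violated. In that case every $p_e$ with $e \notin M_i$ read so far is $0$, so the contributions to these equations are $0$. Thus the subfunction is determined by item~(a) alone. There are at most $2m+1=O(n)$ subfunctions at the end of a block, and at most eight times as many inside the next one. The total size is $O(n^2)$.

Now take an {\SDNNF}. Descend its vtree, always to the child with more variables $x_v$, until reaching a node $Y$ for which $U \coloneqq \{v \mid x_v \in Y\}$ has at most $2k/3$ elements. Then $|U| \geq k/3$. By~\eqref{equation:expansion}, some $M_i$ has at least $\gamma|E|/d=\gamma k/2$ edges in $\partial U$. Consider the solutions $(i,F)$ with $F \subseteq M_i \cap \partial U$. A hybrid along $Y$ of two distinct such solutions has $z_i=1$, and has $x_u \neq x_v$ for some $uv \in M_i$. So it is not a solution. By (C2) and Lemma~\ref{lemma:swap}, there are at least $2^{\gamma k/2}$ gates with variable set $Y$.
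\end{proof}

\paragraph{\textbf{\textup{A hidden selector.}}}
For row (ii), we select one of $N$ groups of variables. If the other groups were filled with zeros, a decision diagram could scan them at no cost. So each of them carries a \emph{mask}, which shows in every one of its variables, and the selected group records one bit of every mask. A diagram that searches for the selected group has to remember these bits as it goes.

Group $i \in [N]$ consists of the variables $p_{i,c}$, $q_{i,c}$ and $y_{i,a,c}$, where $a \in [N]$ and $c \in \{0,1,2\}$. We call $c$ the \emph{colour} of the variable and compute colours modulo~$3$. There are $n=3N(N+2)$ variables. The system $\Sys_2$ has the following equations, in this order:
\begin{align}
q_{i,c}+p_{i,c+1}+p_{i,c+2} &= 1 && (i \in [N],\ c \in \{0,1,2\}), \label{equation:triangle}\\
y_{i,a,c}-p_{i,c} &= y_{i,a,0}-p_{i,0} && (i,a \in [N],\ c \in \{1,2\}), \label{equation:mask}\\
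\textstyle\sum_{i} (p_{i,0}+p_{i,1}+p_{i,2}) &= N-1, \label{equation:one}\\
\textstyle\sum_{i} (y_{i,a,0}-p_{i,0}) &= p_{a,0} && (a \in [N]). \label{equation:record}
\end{align}

\begin{definition}\label{definition:groups}
Group $i$ is \emph{masked}, with mask $\mu_i \in \{0,1,2\}$, if its variables of colour $\mu_i$ are $1$ and its other variables are $0$. It is \emph{selected}, with record $(b_1,\dots,b_N) \in \{0,1\}^N$, if $p_{i,c}=0$, $q_{i,c}=1$ and $y_{i,a,c}=b_a$ for all $a$ and $c$.
\end{definition}

\begin{lemma}\label{lemma:groups}
Equations \eqref{equation:triangle}--\eqref{equation:one} hold if and only if one group is selected and all the others are masked. In that case, equation~\eqref{equation:record} for the index $a$ says that $b_a=p_{a,0}$, where $b$ is the record of the selected group.
\end{lemma}
\begin{proof}
By~\eqref{equation:triangle}, at most one of $p_{i,0},p_{i,1},p_{i,2}$ is $1$. If none is, then \eqref{equation:triangle} and \eqref{equation:mask} say exactly that group $i$ is selected. Suppose that $p_{i,\mu}=1$. Then \eqref{equation:triangle} says that $q_{i,c}=p_{i,c}$. The difference $y_{i,a,c}-p_{i,c}$ is at most $0$ for $c=\mu$ and at least $0$ for the other colours. So \eqref{equation:mask} says that it is $0$ for all colours, and the group is masked.

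The left side of~\eqref{equation:one} now counts the masked groups. These contribute $0$ to the left side of~\eqref{equation:record}, and the selected group contributes $b_a$.
\end{proof}

\noindent Hence every choice of a selected group and of masks for the other groups extends to exactly one solution.

\begin{example}\label{example:groups}
Let $N=3$. Draw each group with one row per colour and with columns $p,q,y_1,y_2,y_3$. The solution with masks $\mu_1=0$, $\mu_2=2$ and with group $3$ selected is
\[
\footnotesize
\begin{pmatrix} 1&1&1&1&1\\ 0&0&0&0&0\\ 0&0&0&0&0 \end{pmatrix}
\quad
\begin{pmatrix} 0&0&0&0&0\\ 0&0&0&0&0\\ 1&1&1&1&1 \end{pmatrix}
\quad
\begin{pmatrix} 0&1&1&0&0\\ 0&1&1&0&0\\ 0&1&1&0&0 \end{pmatrix}.
\]
\end{example}

\begin{lemma}\label{lemma:second}
The constraint $f_{\Sys_2}$ has a {\uFBDD} of polynomial size, and its {\decDNNF}s have size $2^{\Omega(\sqrt n)}$.
\end{lemma}
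\begin{proof}
We apply Lemma~\ref{lemma:prefix}. A prefix without any equation~\eqref{equation:record} has an {\OBDD} of width $O(N)$. It reads the groups one after the other. In each group it reads and remembers the three $p$ variables, and then checks the other variables triple by triple. If needed, it keeps a counter for~\eqref{equation:one}.

By Lemma~\ref{lemma:groups}, a longer prefix is the disjoint union of $N$ cases, one for each selected group $i$. Case $i$ has an {\OBDD} of constant width. It first checks that $p_{i,c}=0$ and $q_{i,c}=1$ for all $c$. Then, for $a=1,\dots,N$, it does the following.
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item If $a \neq i$, it reads all of group $a$, checks that it is masked, and remembers $p_{a,0}$. If $a=i$, it already knows that $p_{a,0}=0$.
\item It reads $y_{i,a,0},y_{i,a,1},y_{i,a,2}$ and checks that they are equal. If the prefix contains equation~\eqref{equation:record} for $a$, it also checks that they equal $p_{a,0}$.
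\end{itemize}
This proves the upper bound.

For the lower bound, by Lemma~\ref{lemma:decision} it suffices to show that every {\FBDD} has at least $2^{N-1}$ gates. Traverse the {\FBDD} from its output as follows. When it asks for a variable of a group that already has a mask, answer according to that mask. When it asks for a variable of colour $c$ in a new group, stop if $N-1$ groups have masks. Otherwise give the new group one of the two masks $0$ and $\max(c,1)$, and answer accordingly. One of these two masks is $c$, and exactly one of them is $0$.

The answers always extend to a solution, so the diagram never rejects. Being complete, it eventually asks for a variable of the last group. Thus there are $2^{N-1}$ runs, one for each sequence of choices. With a run we associate the solution that has its masks and selects the last group. The certificate of this solution contains the gate $g$ at which the run stops, and $\var(g)$ is the set of unread variables.

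Suppose that two distinct runs stop at the same gate $g$, and let $Y=\var(g)$. They select the same group $i$, namely the only group contained in $Y$. At their first different choice, both runs read the same variable $\xi$, say of colour $c$ in group $a$. Let $\bx$ be the solution of the run that chose the mask $c$, and let $\by$ be the other solution. Then $\bx$ sets $\xi$ to $1$, and $\bx$ and $\by$ differ on $p_{a,0}$.

By Lemma~\ref{lemma:swap}, $(\by|_Y,\bx|_{\overline Y})$ is a solution. It agrees with $\by$ on group $i$, so it selects that group and has the record of $\by$. By Lemma~\ref{lemma:groups}, it therefore agrees with $\by$ on $p_{a,0}$. But it sets $\xi$ to $1$, so its group $a$ has mask $c$, and it agrees with $\bx$ on $p_{a,0}$. This is a contradiction. So the $2^{N-1}$ runs stop at distinct gates.
\end{proof}

\section{Quasi-Polynomial Separations}
\label{section:quasi}

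The last two systems describe labellings of a graph $(V,E)$ over an alphabet $\Sigma$. A \emph{label} of a vertex $v$ is a tuple $a=(a_e)_{e \ni v}$ of letters, one for each incident edge. Both systems have a variable $x_{v,a}$ for each vertex and each of its labels, and both start with the equations
\begin{equation}\label{equation:label}
\textstyle\sum_a x_{v,a}=1 \qquad (v \in V).
\end{equation}
So a solution gives one label to each vertex.

\begin{lemma}\label{lemma:labels}
Let $\Sys$ contain the equations~\eqref{equation:label}. In a {\DNNF} for $f_\Sys$, let $g$ be a gate in a certificate of a solution $\bx$, and let $Y=\var(g)$. Let $U_g$ be the set of vertices $v$ whose true variable $x_{v,a}$ is in $Y$. Then $U_g$ does not depend on $\bx$. If the solution $\by$ also has a certificate containing $g$, then the solution $(\bx|_Y,\by|_{\overline Y})$ has the labels of $\bx$ on $U_g$ and those of $\by$ elsewhere.
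\end{lemma}
\begin{proof}
Suppose that the true variable of $v$ is in $Y$ for only one of $\bx$ and $\by$. Then the hybrid has zero or two true variables $x_{v,a}$, against Lemma~\ref{lemma:swap}. The last statement follows.
\end{proof}

\paragraph{\textbf{\textup{Labelling a tree.}}}
For row (iii), let $(V,E)$ be the complete ternary tree of height $h \geq 1$, and let $\Sigma=[2^h]$. The system $\Sys_3$ consists of~\eqref{equation:label} and of the equations
\[
\textstyle\sum_a a_e\,x_{u,a}=\sum_a a_e\,x_{v,a} \qquad (e=uv \in E).
\]
Its solutions correspond to the maps from $E$ to $\Sigma$. We have $n=2^{\Theta(h)}$.

\begin{lemma}\label{lemma:third}
The constraint $f_{\Sys_3}$ has an {\SDD} of polynomial size, and its {\nFBDD}s have size $n^{\Omega(\log n)}$.
\end{lemma}
\begin{proof}
Build a vtree from the leaves of the tree upwards. At a vertex $v$, join the vtrees of its children, and then add the variables $x_{v,a}$ one at a time. A node created at $v$ can only split equation~\eqref{equation:label} for $v$ and the equations of the at most four edges at $v$. Lemmas~\ref{lemma:split} and~\ref{lemma:sdd} give the upper bound.

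For the lower bound we recall a standard fact: every ordering of $V$ has a nonempty proper suffix $U$ with $|\partial U| \geq h$. This is clear for $h=1$. For $h>1$, one of the three subtrees of the root contains neither the first nor the last vertex. By induction, some nonempty proper suffix cuts $h-1$ edges of this subtree. It also cuts the path between the first and the last vertex, which avoids the subtree.

Consider a certificate of a solution in an {\nFBDD}. Along the gates given by (C3), the set $U_g$ shrinks from $V$ to at most one vertex, and loses at most one vertex at a time. So one of these gates has $|\partial U_g| \geq h$. By Lemma~\ref{lemma:labels}, all solutions that have a certificate containing this gate give the same letters to the edges of $\partial U_g$. They form at most a fraction $|\Sigma|^{-h}$ of all solutions. Hence there are at least $|\Sigma|^h=2^{h^2}$ gates.
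\end{proof}

\paragraph{\textbf{\textup{Labelling an expander.}}}
For row (iv), we ask the two letters on each edge to satisfy a relation that is a union of few overlapping product sets. Each forbidden pair of letters gets a slack variable. Once a product set is guessed, each slack variable depends on only one end of the edge and can be read together with that end. The guess itself is not recorded in any variable.

Let $(V,E)=H_k$, and orient the edges arbitrarily. Put $\ell \coloneqq \lceil 6/\gamma \rceil$, $t \coloneqq \lceil k\log_2 k \rceil$ and $\Sigma \coloneqq (\mathbb{F}_2^{\ell})^t$. With inner products taken over $\mathbb{F}_2$, let
\[
R \coloneqq \{(\alpha,\beta) \in \Sigma^2 \mid \langle \alpha_i,\beta_i \rangle=1 \text{ for some } i \in [t]\}.
\]
Fixing $i$ and $\alpha_i$ shows that $R$ is a union of $t2^\ell$ product sets. The system $\Sys_4$ consists of~\eqref{equation:label}, followed by
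\begin{equation}\label{equation:conflict}
\sum_{a:\,a_e=\alpha} x_{u,a} + \sum_{a:\,a_e=\beta} x_{v,a} + s_{e,\alpha,\beta} = 1
\qquad (e=(u,v) \in E,\ (\alpha,\beta) \notin R),
\end{equation}
where the $s_{e,\alpha,\beta}$ are new variables. These equations are sorted by $e$, then by $\alpha$, then by $\beta$. Call a labelling \emph{valid} if on every edge its pair of letters is in $R$. The labels determine the slack variables, so the solutions are in bijection with the valid labellings. Since $d$ and $\ell$ are constants, $n=2^{\Theta(t)}$ and $k=\Theta(\log n/\log\log n)$.

\begin{lemma}\label{lemma:fourth}
The constraint $f_{\Sys_4}$ has an {\nFBDD} of polynomial size, and its {\dDNNF}s have size $n^{\Omega(\log n/\log\log n)}$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lemma:prefix} again. A prefix without any equation~\eqref{equation:conflict} has an {\OBDD} of constant width. Fix a longer prefix, and let $R_e$ be the set of pairs that it does not forbid on the edge $e$. Because of the order of the equations, $R_e$ has the form $R \cup (\{\alpha\} \times Q) \cup (P \times \Sigma)$. So it is a union of at most $t2^\ell+2$ product sets. Choose one of them, $P_e \times Q_e$, for every edge. The number of choices is at most
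\[
(t2^\ell+2)^{|E|}=2^{O(k\log k)}=n^{O(1)}.
\]

For each choice we build an {\OBDD} for the models of the prefix whose pair of letters on each edge $e$ lies in $P_e \times Q_e$. A pair $(\alpha,\beta)$ forbidden on $e=(u,v)$ has $\alpha \notin P_e$ or $\beta \notin Q_e$. If $\alpha \notin P_e$, the first sum in~\eqref{equation:conflict} vanishes on these models. The label of $v$ then determines $s_{e,\alpha,\beta}$, and we attach this variable to $v$. Otherwise we attach it to $u$, for the symmetric reason. The {\OBDD} handles one vertex at a time. It reads the label, checks its letters against the chosen sets, and checks the attached slack variables. The slack variables that do not occur in the prefix are unconstrained. The width is $O(|\Sigma|^d)=O(n)$, which proves the upper bound.

Now take a {\dDNNF}. In the unique certificate of a solution, walk down from the output. At an {\AND} gate, move to the input $g$ with the larger set $U_g$, and to the left input in case of a tie. Stop at the first gate $g$ with $|U_g| \leq 2k/3$. Then $|U_g| \geq k/3$, so $|\partial U_g| \geq \gamma|E|$. Let $A_g$ be the set of valid labellings whose walk stops at $g$. The sets $A_g$ partition the valid labellings.

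Take two labellings in $A_g$ and graft their certificates at $g$ as in (C1). This gives the unique certificate of the hybrid solution. Its walk also stops at $g$, because the gates outside the grafted subtree are unchanged and the sets that guide the walk depend only on the gates. By Lemma~\ref{lemma:labels}, $A_g$ is therefore the product of a set of labellings of $U_g$ and a set of labellings of $V \setminus U_g$.

Let $\chi(\alpha,\beta) \coloneqq (-1)^{\sum_i \langle \alpha_i,\beta_i \rangle}$. Draw a labelling uniformly among all labellings, valid or not, and let $(\alpha^e,\beta^e)$ be its pair of letters on $e$. For a set $A$ of labellings with indicator $\mathbf{1}_A$, put
\[
\delta(A) \coloneqq \mathbb{E}\Big[\mathbf{1}_A \cdot \prod_{e \in E}\chi(\alpha^e,\beta^e)\Big].
\]
For a single uniform pair, $\mathbb{E}[\chi]=2^{-\ell t}$. Moreover $\chi=1$ outside $R$, and the pair is outside $R$ with probability at least $2^{-t}$. Hence $|\mathbb{E}[\mathbf{1}_R\,\chi]| \geq 2^{-t}-2^{-\ell t} \geq 2^{-2t}$. The pairs on different edges are independent, so
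\begin{equation}\label{equation:total}
\Big|\sum_g \delta(A_g)\Big| = \big|\mathbb{E}[\mathbf{1}_R\,\chi]\big|^{|E|} \geq 2^{-2t|E|}.
\end{equation}

To bound a single summand, condition on all letters on the edges outside $\partial U_g$. What remains of $A_g$ is a product $P \times Q \subseteq \mathbb{F}_2^D \times \mathbb{F}_2^D$, where $D=\ell t|\partial U_g| \geq 6t|E|$. What remains of the product of signs is $\pm(-1)^{\langle \sigma,\tau \rangle}$ for $(\sigma,\tau) \in \mathbb{F}_2^D \times \mathbb{F}_2^D$. Lindsey's lemma (see~\cite{Jukna12}) states that
\[
\Big|\sum_{(\sigma,\tau) \in P \times Q}(-1)^{\langle \sigma,\tau \rangle}\Big| \leq \sqrt{2^D|P||Q|} \leq 2^{3D/2}.
\]
Dividing by $2^{2D}$ and averaging over the conditioning gives $|\delta(A_g)| \leq 2^{-D/2} \leq 2^{-3t|E|}$. By~\eqref{equation:total}, there are at least $2^{t|E|}=n^{\Omega(k)}$ gates.
\end{proof}

\section{Proof of Theorem~\ref{theorem:map}}
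\label{section:proof}

We can now assemble the map.

\begin{proof}[Proof of Theorem~\ref{theorem:map}]
Lemmas~\ref{lemma:staircase} and~\ref{lemma:sdd} give $\SDNNF \to \SDD$, and Lemma~\ref{lemma:decision} gives $\decDNNF \to \FBDD$. Consider an {\nOBDD} of size $s$. By (C3), there is a variable order whose nonempty suffixes are all nodes of its vtree. Applying Lemma~\ref{lemma:staircase} to these nodes gives an {\OBDD} of width $s+1$, so $\nOBDD \to \OBDD$. Rows (i) to (iv) are Lemmas~\ref{lemma:first}, \ref{lemma:second}, \ref{lemma:third} and~\ref{lemma:fourth}.

The arrows of Figure~\ref{figure:map}, and the remaining translations inside its boxes, follow from the inclusions between the languages. It remains to exclude all other translations. A row of the table that separates $L$ from $L'$ excludes a translation from any class reachable from $L$ to any class that reaches $L'$. We go through the possible targets other than {\DNNF}.
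\begin{itemize}[topsep=2pt,itemsep=0pt]
\item A class that does not reach {\dDNNF} is reachable from {\nFBDD}. Use (iv).
\item A class that does not reach {\nFBDD} is reachable from {\SDD}. Use (iii).
\item A class that does not reach {\SDD} is reachable from {\FBDD}. Use (i).
\item A class that does not reach {\uFBDD} is reachable from {\SDD} or from {\nFBDD}. Use (iii) or (iv).
\item A class that does not reach {\FBDD} is reachable from {\SDD} or from {\uFBDD}. Use (iii) or (ii).
\item A class that does not reach {\OBDD} is reachable from {\SDD} or from {\FBDD}. Use (iii) or (i).\qedhere
\end{itemize}
\end{proof}

\begin{thebibliography}{99}

\bibitem{Abio12}
I.~Ab\'{\i}o, R.~Nieuwenhuis, A.~Oliveras, E.~Rodr\'{\i}guez-Carbonell, and V.~Mayer-Eichberger.
A new look at BDDs for pseudo-Boolean constraints.
\emph{J. Artif. Intell. Res.}, 45:443--480, 2012.

\bibitem{Amarilli20}
A.~Amarilli, F.~Capelli, M.~Monet, and P.~Senellart.
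Connecting knowledge compilation classes and width parameters.
\emph{Theory Comput. Syst.}, 64:861--914, 2020.

\bibitem{BeameL15}
P.~Beame and V.~Liew.
New limits for knowledge compilation and applications to exact model counting.
In \emph{Proc. UAI}, 2015.

\bibitem{Bova16}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
Knowledge compilation meets communication complexity.
In \emph{Proc. IJCAI}, 2016.

\bibitem{Darwiche11}
A.~Darwiche.
SDD: A new canonical representation of propositional knowledge bases.
In \emph{Proc. IJCAI}, 2011.

\bibitem{DarwicheM02}
A.~Darwiche and P.~Marquis.
A knowledge compilation map.
\emph{J. Artif. Intell. Res.}, 17:229--264, 2002.

\bibitem{deColnet20}
A.~de~Colnet.
A lower bound on DNNF encodings of pseudo-Boolean constraints.
In \emph{Proc. SAT}, 2020. arXiv:2101.01953.

\bibitem{EenS06}
N.~E\'en and N.~S\"orensson.
Translating pseudo-Boolean constraints into SAT.
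\emph{J. Satisf. Boolean Model. Comput.}, 2:1--26, 2006.

\bibitem{Hoory06}
S.~Hoory, N.~Linial, and A.~Wigderson.
Expander graphs and their applications.
\emph{Bull. Amer. Math. Soc.}, 43:439--561, 2006.

\bibitem{Hosaka97}
K.~Hosaka, Y.~Takenaga, T.~Kaneda, and S.~Yajima.
Size of ordered binary decision diagrams representing threshold functions.
\emph{Theor. Comput. Sci.}, 180:47--60, 1997.

\bibitem{HuangD07}
J.~Huang and A.~Darwiche.
The language of search.
\emph{J. Artif. Intell. Res.}, 29:191--219, 2007.

\bibitem{Jukna12}
S.~Jukna.
\emph{Boolean Function Complexity: Advances and Frontiers}.
Springer, 2012.

\bibitem{KuceraS22}
P.~Ku\v{c}era and P.~Savick\'y.
Propagation complete encodings of smooth DNNF theories.
\emph{Constraints}, 27, 2022. arXiv:1909.06673.

\bibitem{Muroga71}
S.~Muroga.
\emph{Threshold Logic and Its Applications}.
Wiley, 1971.

\bibitem{Razgon16}
I.~Razgon.
On the read-once property of branching programs and CNFs of bounded treewidth.
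\emph{Algorithmica}, 75:277--294, 2016.

\bibitem{Sauerhoff03}
M.~Sauerhoff.
Approximation of Boolean functions by combinatorial rectangles.
\emph{Theor. Comput. Sci.}, 301:45--78, 2003.

\bibitem{Wegener00}
I.~Wegener.
\emph{Branching Programs and Binary Decision Diagrams}.
SIAM, 2000.

\end{thebibliography}

\end{document}
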